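# Uniformity of locally sparse solutions and the computational limits of the ratio of $l_1$ and $l_2$ norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yin, Esser and Xin showed that a minimizer of $l_1/l_2$ is the sparsest nonnegative solution of $Ax=b$ when the competing locally sparse solutions are sufficiently uniform, meaning that their nonzero entries are of comparable size. We study how much of this guarantee survives in polynomial time. Suppose that the feasible set is bounded and every locally sparse solution has uniformity at least $1/q$, for a fixed integer $q\ge2$. A minimizer of the ratio then has at most $(q+1)^2/(4q)$ times the least possible number of nonzeros. We prove that, unless $\mathrm P=\mathrm{NP}$, the best factor attainable in polynomial time is exactly $q$, and that linear programming attains it. On unbounded feasible sets, even perfect uniformity does not suffice. Recovery is NP-hard under randomized reductions when every locally sparse solution is a multiple of a binary vector and the unique sparsest solution uniquely minimizes the ratio. Under the randomized Almost-Exponential Time Hypothesis, the same instances admit no polynomial-time approximation within $2^{(\log n)^{1-\varepsilon}}$, where $n$ is the number of unknowns.

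**AMS subject classifications:** 94A12, 90C26, 90C60, 68Q17.

**Keywords and phrases:** ratio of $l_1$ and $l_2$ norms, uniformity, locally sparse solution, hardness of approximation.

## 1. Introduction

The ratio and the difference of the $l_1$ and $l_2$ norms are popular substitutes for the number of nonzeros when a dictionary is too coherent for $l_1$ minimization. Given $A\in\mathbb R^{m\times n}$ and $b\neq0$, suppose that $\mathcal F=\{x\ge0: Ax=b\}$ is nonempty, and consider

$$P_0:\ \min_{x\in\mathcal F}\|x\|_0,\qquad P_r:\ \min_{x\in\mathcal F}\frac{\|x\|_1}{\|x\|_2},\qquad P_d:\ \min_{x\in\mathcal F}\|x\|_1-\|x\|_2 .$$

Throughout, $s$ denotes the optimal value of $P_0$.

Yin, Esser and Xin [16] call $x\in\mathcal F$ *locally sparse* if no other point of $\mathcal F$ has its support inside that of $x$. These points form the set $\mathcal F_L$. The *uniformity* $U(x)$ is the smallest nonzero entry of $x$ divided by the largest. Put $\kappa(u)=(1+u)^2/(4u)$. When $P_0$ has a unique solution $x_0$, the recovery condition of [16, Theorem 3.2] can be rewritten as

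$$\|x\|_0>\kappa(U(x))\,s\qquad\text{for all }x\in\mathcal F_L\setminus\{x_0\}. \tag{1.1}$$

It forces every solution of $P_r$ to equal $x_0$. We say that $\mathcal F$ is *$u$-uniform* if $U(x)\ge u$ for all $x\in\mathcal F_L$. In that case, the same argument shows that every solution $x_r$ of $P_r$ satisfies

$$\|x_r\|_0\le\kappa(u)\,s. \tag{1.2}$$

Neither statement requires incoherence. Both concern global minimizers, however, while the algorithms in [16] are only guaranteed to have stationary limit points. The natural improvement would be an efficient algorithm, of any kind, with the same guarantees. We ask how far such an improvement can go.

Later recovery results for the ratio, such as those of Xu, Narayan, Tran and Webster [15], assume a condition on the kernel of $A$ instead of uniformity. On the negative side, Tao, Zhang and Zhao [14] proved that $P_r$ is strongly NP-hard, and the sparsest solution of a general system has long been known to be hard to approximate [1]. These results place no condition on $\mathcal F_L$, so they leave open whether uniformity makes recovery easy. Lin, Mirrokni and Woodruff [7] recently proved a conditional barrier for sparse least squares in terms of a different parameter, the restricted condition number.

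The closest polyhedral results concern unbounded polyhedra. Optimizing a linear function over their vertices is NP-hard [6]. Generating all vertices is hard even when they are binary, and approximating the largest support of a vertex is also hard [3]. Our problem is to find the smallest support, on instances where the ratio is guaranteed to identify it.

Section 2 gives examples showing that $\kappa$ cannot be lowered and that (1.1) does not ensure that $P_r$ has a solution. Section 3 contains two lower bounds.

- For bounded $1/q$-uniform feasible sets, with $q\ge2$ a fixed integer, it is NP-hard to find a solution with at most $(q-\varepsilon)s$ nonzeros.
- For unbounded feasible sets, recovery is NP-hard under randomized reductions even when $U\equiv1$ on $\mathcal F_L$ and $x_0$ is the unique solution of both $P_0$ and $P_r$. Under a stronger assumption on 3SAT, approximation within an almost polynomial factor is also impossible in polynomial time.

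In Section 4 we show that $n$ linear programs achieve the factor $1/u$ on bounded $u$-uniform sets, so the first bound is tight. At $u=1/2$, for instance, the ratio guarantees the factor $9/8$, while the polynomial-time threshold is $2$. The quotient of the two factors tends to $4$ as $u\to0$. We also show that the condition given in [16] for the difference of norms always permits polynomial-time recovery. Section 5 states what remains open, including the complexity of recovery under (1.1) when $\mathcal F$ is bounded.

## 2. Examples of uniform feasible sets

We first record some facts used throughout. If the columns of $A$ on the support of $x\in\mathcal F$ are independent, then $x$ is locally sparse. If they are dependent, a small step along a kernel vector gives another feasible point with the same support. Thus $\mathcal F_L$ is the vertex set of $\mathcal F$.

Write $R(x)=\|x\|_1^2/\|x\|_2^2$. By [16, Theorem 3.1 and Lemma 3.3], every solution of $P_0$, $P_r$ or $P_d$ lies in $\mathcal F_L$, and

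$$\frac{\|x\|_0}{\kappa(U(x))}\le R(x)\le\|x\|_0\qquad(x\ge0,\ x\ne0). \tag{2.1}$$

Since $\kappa$ decreases on $(0,1]$, this gives (1.2).

**Example 1.** The function $\kappa$ is optimal for the ratio. Take a rational $u\in(0,1)$ and a large integer $k$ for which $l=ku/(1+u)$ is an integer. Let $y\in\mathbb R^k$ have $l$ entries equal to $1$ and the rest equal to $u$. Then

$$\|y\|_1=\frac{2ku}{1+u},\qquad \|y\|_2^2=ku,\qquad R(y)=\frac{k}{\kappa(u)}.$$

Let $s=\lfloor k/\kappa(u)\rfloor+1<k$, and let $Ax=b$ describe the line through $x_0=(\mathbf 1_s,0)$ and $x_1=(0,y)$ in $\mathbb R^{s+k}$. Then $\mathcal F$ is the segment $[x_0,x_1]$. Its sparsest point is $x_0$, but $R(x_1)<s=R(x_0)$. So $P_r$ returns $x_1$, and $k/s\to\kappa(u)$ as $k\to\infty$.

**Example 2.** Let

$$A=\begin{bmatrix}I_3&0&0\\0&1&-1\end{bmatrix},\qquad b=(1,1,1,0)^T .$$

Then $\mathcal F=\{(1,1,1,t,t):t\ge0\}$. Its only vertex is $x_0=(1,1,1,0,0)$, so (1.1) holds. However,

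$$R(1,1,1,t,t)=2+\frac{3+12t}{3+2t^2},$$

whose infimum $2$ is not attained, while $R(x_0)=3$. Hence [16, Theorem 3.2] needs the additional assumption that $P_r$ has a solution. This is automatic when $\mathcal F$ is bounded; see [17] for existence results for ratio models. In Section 3.2 we prove existence for the instances on which recovery is required.

**Example 3.** Let $\mathcal F$ be the square

$$\Big\{\Big(a,\ 1-a,\ c,\ 1-c,\ \frac{a+c}2,\ 1-\frac{a+c}2\Big):\ 0\le a,c\le1\Big\}.$$

It is $1/2$-uniform. The two vertices with $a=c$ have three nonzeros and $R=3$. The other two have four nonzeros and $R=18/5$. All four have $l_1$ norm $3$ and $l_\infty$ norm $1$.

In Example 3, the ratio detects whether two independent choices agree, while the $l_1$ and $l_\infty$ norms do not. Our first lower bound performs many such agreement tests at once.

## 3. Lower bound theory

In complexity statements, $A$ and $b$ are rational and form the input. Logarithms are to base $2$.

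### 3.1. Bounded feasible sets

**Theorem 3.1.** *Fix an integer $q\ge2$ and $\varepsilon\in(0,1)$. Consider inputs $(A,b,s_0)$ such that $A$ has entries in $\{0,1,q\}$, the set $\mathcal F$ is bounded and $1/q$-uniform, and $\|x\|_1=s_0$ on $\mathcal F$. It is NP-hard to distinguish the following cases.*

*(a) $s=s_0$, and $P_0$, $P_r$, $P_d$ have the same solutions, all of them binary.*

*(b) Every $x\in\mathcal F$ satisfies $\|x\|_0\ge R(x)>(q-\varepsilon)s_0$.*

We reduce from Label Cover. An instance consists of a bipartite graph with edge set $E$, alphabets $\Sigma_1$ and $\Sigma_2$ for its left and right vertices, and a map $\pi_e:\Sigma_1\to\Sigma_2$ for each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the label of its left endpoint to the label of its right endpoint. The PCP theorem [2] and parallel repetition [11] give the following result.

> For every $\delta>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where some labeling satisfies all edges from instances where none satisfies more than a fraction $\delta$.

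We turn such an instance into a game with $q$ players, in the spirit of Feige's multi-prover system [5]. Take $\delta=\varepsilon/(2q^2)$, $M=\lceil q/\delta\rceil$ and $T=E^q$. For $t=(e_1,\dots,e_q)\in T$ and $1\le i\le q$, define the *question*

$$Q_i(t)=(i;v_1,\dots,v_q),$$

where $v_i$ is the right endpoint of $e_i$, and $v_j$ is the left endpoint of $e_j$ for $j\ne i$. An *answer* is a tuple $a=(a_1,\dots,a_q)$ with $a_i\in\Sigma_2$ and $a_j\in\Sigma_1$ for $j\neq i$. Its *projection* $p_{t,i}(a)\in\Sigma_2^q$ has $i$-th entry $a_i$ and $j$-th entry $\pi_{e_j}(a_j)$ for $j\ne i$. If $D$ is the number of distinct questions, then

$$D\le q|T|\le\delta M|T|. \tag{3.1}$$

The vector $x=(y,z)$ has an entry $y_{Q,a}$ for each question and answer, and an entry $z_{t,\beta,l}$ for each $t\in T$, $\beta\in\Sigma_2^q$ and $1\le l\le M$. The equations are

$$\sum_a y_{Q,a}=1,\qquad q\,z_{t,\beta,l}+\sum_{i=1}^q\ \sum_{a:\,p_{t,i}(a)\ne\beta}y_{Q_i(t),a}=q. \tag{3.2}$$

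This system has polynomial size, and its coefficients lie in $\{0,1,q\}$. Set $s_0=D+M|T|$.

**Lemma 3.1.** *The feasible set of (3.2) lies in $[0,1]^n$, is $1/q$-uniform, and satisfies $\|x\|_1=s_0$. Its vertices correspond to the choices of one answer for each question. If $\beta_i(t)$ denotes the projection of the answer chosen for $Q_i(t)$, the corresponding vertex satisfies*

$$\|x\|_2^2=D+\frac M{q^2}\sum_{t\in T}\#\{(i,j):\beta_i(t)=\beta_j(t)\}. \tag{3.3}$$

*Proof.* Given the first group of equations, the second group is equivalent to

$$z_{t,\beta,l}=\frac1q\sum_{i=1}^q\ \sum_{a:\,p_{t,i}(a)=\beta}y_{Q_i(t),a}.$$

So $y$ determines $z$, the constraint $z\ge0$ follows from $y\ge0$, and $\sum_\beta z_{t,\beta,l}=1$. This gives $\mathcal F\subseteq[0,1]^n$ and $\|x\|_1=s_0$.

It also shows that $\mathcal F$ is affinely isomorphic to a product of $D$ simplices. At a vertex, $y$ is binary and

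$$z_{t,\beta,l}=\frac1q\,\#\{i:\beta_i(t)=\beta\}.$$

All nonzero entries therefore lie in $[1/q,1]$. Summing their squares gives (3.3). $\square$

**Lemma 3.2.** *Suppose that no labeling satisfies more than a fraction $\delta$ of the edges. For any choice of answers and any $i\ne j$, at most $\delta|T|$ tuples $t$ satisfy $\beta_i(t)=\beta_j(t)$.*

*Proof.* Fix all edges of $t$ except $e_i$. The $i$-th entry of the answer to $Q_i(t)$ then depends only on the right endpoint of $e_i$. The $i$-th entry of the answer to $Q_j(t)$ depends only on its left endpoint. These two functions form a labeling, and $\beta_i(t)=\beta_j(t)$ implies that this labeling satisfies $e_i$. That happens for at most $\delta|E|$ choices of $e_i$. Now sum over the other edges. $\square$

*Proof of Theorem 3.1.* By Lemma 3.1, every $x\in\mathcal F$ satisfies

$$\|x\|_2^2\le s_0\le\|x\|_0,$$

and either inequality is an equality exactly when $x$ is binary.

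Suppose that some labeling satisfies all edges, and answer every question according to it. Then $\beta_1(t)=\dots=\beta_q(t)$ for all $t$, so the resulting vertex is binary. Since the $l_1$ norm is constant on $\mathcal F$, both $P_r$ and $P_d$ maximize $\|x\|_2$. The solutions of all three problems are thus the binary feasible points, which is case (a).

Suppose instead that no labeling satisfies more than a fraction $\delta$. By (3.1), (3.3) and Lemma 3.2, every vertex satisfies

$$\|x\|_2^2\le D+M|T|\Big(\frac1q+\delta\Big)\le\Big(\frac1q+2\delta\Big)s_0 .$$

By convexity this holds on all of $\mathcal F$. Hence

$$R(x)\ge\frac{q\,s_0}{1+2q\delta}>(q-2q^2\delta)s_0=(q-\varepsilon)s_0 .$$

Together with (2.1), this is case (b). $\square$

**Corollary 3.1.** *Fix $u\in(0,1/2]$ and $\varepsilon\in(0,1)$, and let $q=\lfloor1/u\rfloor$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm does either of the following on all bounded $u$-uniform feasible sets:*

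*(i) find a feasible vector with at most $(q-\varepsilon)s$ nonzeros;*

*(ii) find a feasible vector whose ratio is within a factor $\sqrt{q-\varepsilon}$ of the optimal value of $P_r$.*

*In particular, none matches (1.2). This remains true if the algorithm need only succeed when $P_0$, $P_r$ and $P_d$ have the same solutions.*

*Proof.* Run the algorithm for its time bound on an instance from Theorem 3.1. Accept if the output is feasible and has $R(x)\le(q-\varepsilon)s_0$. This accepts in case (a) and rejects in case (b). For the statement about (1.2), note that

$$\kappa(u)=\tfrac14\big(u^{-1}+2+u\big)<\tfrac14\big(q+\tfrac72\big)<q.\qquad\square$$

These instances can be made arbitrarily coherent. Appending the equation $\Gamma\sum_ix_i=\Gamma s_0$ leaves $\mathcal F$ unchanged, and the cosine between any two columns tends to $1$ as $\Gamma\to\infty$.

### 3.2. Unbounded feasible sets

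We now assume the strongest possible uniformity, together with the conclusion of the recovery theorem.

**Definition 3.1.** *A system $Ax=b$ is **perfectly uniform and recoverable** if $U(x)=1$ for all $x\in\mathcal F_L$, and a single vector $x_0$ is the unique solution of both $P_0$ and $P_r$.*

Such a system satisfies (1.1), because $\kappa(1)=1$.

Part (b) of the next theorem uses the randomized form of the Almost-Exponential Time Hypothesis of [8]. It asserts that for no $\gamma>0$ can a bounded-error randomized algorithm decide 3SAT on $\nu$ variables in time $O(2^{\nu^{1-\gamma}})$.

**Theorem 3.2.** *Consider randomized polynomial-time algorithms that must succeed with probability at least $2/3$ on every perfectly uniform and recoverable system, with $\mathcal F$ allowed to be unbounded.*

*(a) Unless $\mathrm{NP}=\mathrm{RP}$, no such algorithm finds $x_0$.*

*(b) Under the randomized Almost-Exponential Time Hypothesis, for every fixed $\varepsilon\in(0,1)$, no such algorithm finds a feasible vector with at most $2^{(\log n)^{1-\varepsilon}}s$ nonzeros.*

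We intersect a cone generated by binary vectors with an affine hyperplane. This device also underlies the negative cycles polyhedron of [3]. The main difficulty here is the one in Example 2: the ratio must stay above its value at $x_0$ in every unbounded direction.

Let $G=(V,E)$ be a simple graph with $N$ vertices. Let $2\le r\le N$ and $K=r(r-1)/2$. We may assume $|E|\ge K$, since otherwise $G$ has no $r$-clique. Choose weights $w_v\in\{1,\dots,2N\}$, write $w(X)=\sum_{v\in X}w_v$, and set $M=3N^2$.

We start from the order polytope [13]

$$\mathcal O=\{p=(\xi,\eta)\in[0,1]^V\times[0,1]^E:\ \eta_e\le\xi_v\text{ whenever }v\in e\}.$$

Every $p\in\mathcal O$ is an average of the indicator vectors of its level sets, and these also lie in $\mathcal O$. So the vertices of $\mathcal O$ are the indicator vectors of pairs $(X,Y)$, where $X\subseteq V$ and $Y$ is a set of edges with both endpoints in $X$. Put $\sigma(p)=\sum_e\eta_e$.

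Define an injective affine map $\lambda:\mathcal O\to[0,1]^n$ with three blocks of coordinates.

1. The first block has a pair $(\xi_v,1-\xi_v)$ for each $v$, and a pair $(\xi_v-\eta_e,\,1-\xi_v+\eta_e)$ for each incidence $v\in e$. There are $L=N+2|E|\le N^2$ pairs.
2. The second block has $(r-1)M+w_v$ copies of each $\xi_v$.
3. The third block has $4M$ copies of each $\eta_e$.

Counting coordinates gives $4M\le n\le10N^4$. Set $\tau=1/n$.

Replace the constant $1$ in the first block by a variable $h$, and let $h,\xi,\eta$ range over all real values. The resulting vectors form a subspace of $\mathbb R^n$. It is defined by requiring that all copies agree, that all pairs have the same sum $h$, and that the first entry of each incidence pair is the stated difference. Its nonzero nonnegative elements are exactly the vectors $h\lambda(p)$ with $h>0$ and $p\in\mathcal O$.

Let $Ax=b$ consist of these homogeneous equations and the single equation

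$$n\sum_e\eta_e-(nK-1)h=1 .$$

Its coefficients are integers bounded by a polynomial in $N$, and

$$\mathcal F=\{x(p):\ p\in\mathcal O,\ \sigma(p)>K-\tau\},\qquad x(p)=\frac{\tau}{\sigma(p)-K+\tau}\,\lambda(p). \tag{3.4}$$

At a vertex $p=(X,Y)$ of $\mathcal O$, the vector $\lambda(p)$ is binary, and its number of nonzeros is

$$f(p)=L+(r-1)M|X|+w(X)+4M|Y|. \tag{3.5}$$

Finally, let $B=L+3Mr(r-1)$.

**Lemma 3.3.** *Every locally sparse solution is $x(p)$ for a vertex $p=(X,Y)$ of $\mathcal O$ with $|Y|\ge K$. In particular, $U\equiv1$ on $\mathcal F_L$.*

*If $G$ has an $r$-clique, then $s\le B+2N^2$, and the solutions of $P_0$ correspond bijectively to the $r$-cliques of least weight. Otherwise $s\ge B+M$.*

*Proof.* Let $x(p)\in\mathcal F_L$, and write $p$ as a convex combination of vertices of $\mathcal O$ with positive coefficients. One of these vertices, $p'$, has $\sigma(p')\ge\sigma(p)>K-\tau$. Since $\sigma(p')$ is an integer, it is at least $K$. The vector $x(p')$ is feasible and its support lies in that of $x(p)$. Local sparsity gives $x(p)=x(p')$.

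A pair with $|Y|\ge K$ has $|X|\ge r$. If $|X|=r$, then $X$ is a clique, $Y$ is its edge set, and

$$f(p)=B+w(X)\le B+2N^2 .$$

If $|X|>r$, then $f(p)\ge B+M>B+2N^2$. The remaining claims follow because solutions of $P_0$ are locally sparse. $\square$

**Lemma 3.4.** *If $G$ has an $r$-clique, then $P_r$ has a solution, and its solutions are exactly those of $P_0$.*

*Proof.* Let $\phi(t)=2t-t^2$ and $\Phi(p)=\sum_i\phi(\lambda_i(p))$. For nonzero $z\ge0$, expanding $(\|z\|_1-\|z\|_2^2)^2\ge0$ gives $R(z)\ge2\|z\|_1-\|z\|_2^2$. By scale invariance,

$$R(x(p))=R(\lambda(p))\ge\Phi(p).$$

By Lemma 3.3, every solution of $P_0$ has $R=s$. It therefore suffices to show that $\Phi\ge s$ on the polytope

$$\mathcal Q=\{p\in\mathcal O:\sigma(p)\ge K-\tau\},$$

with equality only at the $r$-cliques of least weight.

The function $\Phi$ is strictly concave, so all its minimizers on $\mathcal Q$ are vertices of $\mathcal Q$. At a vertex of $\mathcal Q$ that is also a vertex of $\mathcal O$, we have $\Phi=f$, and Lemma 3.3 applies. Every other vertex of $\mathcal Q$ is a point where an edge of $\mathcal O$ crosses the hyperplane $\sigma=K-\tau$. It has the form

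$$p=(1-\theta)p^++\theta p^-,\qquad \theta=\frac{a+\tau}{a+c},$$

where $p^\pm=(X^\pm,Y^\pm)$ are vertices of $\mathcal O$ with $|Y^+|=K+a$ and $|Y^-|=K-c$, for integers $a\ge0$ and $c\ge1$. We show that $\Phi(p)>s$.

*Case 1: $a=0$.* Here $0<\theta\le1/n$. Each coordinate in the support of $\lambda(p^+)$ contributes at least $\phi(1-\theta)=1-\theta^2$ to $\Phi(p)$.

The first block determines the point of $\mathcal O$, so $\lambda(p^+)$ and $\lambda(p^-)$ differ on some pair. One coordinate of that pair is $0$ at $p^+$ and $1$ at $p^-$. It contributes $\phi(\theta)\ge\theta$. Since $f(p^+)<n$,

$$\Phi(p)\ge f(p^+)+\theta\big(1-\theta f(p^+)\big)>f(p^+)\ge s .$$

*Case 2: $a\ge1$.* We bound the three blocks separately, using $\phi(t)=t+t(1-t)\ge t$ on $[0,1]$. The first block contributes at least $L$.

For the second block, we have $|X^+|\ge r$ and

$$(r-1)|X^-|\ge2|Y^-|=r(r-1)-2c .$$

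Indeed, if $|X^-|\ge r$, the inequality follows from $|Y^-|\le K$. Otherwise it follows from $2|Y^-|\le|X^-|(|X^-|-1)$. So the second block contributes at least

$$(r-1)M\big((1-\theta)|X^+|+\theta|X^-|\big)\ge Mr(r-1)-2M\theta c .$$

For the third block, at least $a+c$ edges lie in $Y^+\setminus Y^-$, and each has $\eta_e=1-\theta$. Since $(1-\theta)(a+c)=c-\tau$, this block contributes at least

$$4M\big(K-\tau+\theta(1-\theta)(a+c)\big)\ge4MK+4M\theta c-8M\tau .$$

Now $\theta c\ge ac/(a+c)\ge1/2$ and $8M\tau\le2$. Adding the three bounds gives

$$\Phi(p)\ge B+2M\theta c-8M\tau\ge B+M-2>B+2N^2\ge s .\qquad\square$$

We need two published results. The isolation lemma [9] states that, for any nonempty family of subsets of an $N$-element set, independent uniform weights from $\{1,\dots,2N\}$ give a unique member of least weight with probability at least $1/2$. The second result is due to Manurangsi [8, Theorem 1].

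> Fix $\varepsilon'\in(0,1)$. Under the Almost-Exponential Time Hypothesis, no polynomial-time algorithm, given an $N$-vertex graph and an integer $r$, distinguishes graphs that contain an $r$-clique from graphs in which every $r$ vertices span at most $\alpha\binom r2$ edges, where $\alpha=2^{-(\log N)^{1-\varepsilon'}}$.

His reduction from 3SAT is deterministic. The randomized hypothesis therefore gives the same conclusion for bounded-error randomized algorithms.

*Proof of Theorem 3.2.* Given $(G,r)$, choose the weights independently and uniformly, and form the system (3.4). If $G$ has an $r$-clique, then with probability at least $1/2$ it has a unique one of least weight. In that event, Lemmas 3.3 and 3.4 show that the system is perfectly uniform and recoverable.

(a) Run the supposed algorithm for its time bound. Accept if the output is feasible and has fewer than $B+M$ nonzeros. By Lemma 3.3, we accept with probability at least $1/3$ if $G$ has an $r$-clique, and never otherwise. Repetition places Clique in $\mathrm{RP}$.

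(b) Take $\varepsilon'=\varepsilon/2$ in Manurangsi's theorem. If $G$ has an $r$-clique, then

$$s\le B+2N^2\le M+3Mr(r-1)\le4Mr(r-1).$$

Suppose instead that every $r$ vertices span at most $\alpha\binom r2$ edges. Averaging over $r$-subsets shows that any set $X$ with $|X|\ge r$ spans at most $\alpha\binom{|X|}2$ edges. Thus $|Y|\ge K$ forces $\alpha|X|^2\ge r(r-1)\ge r^2/2$. By Lemma 3.3 and (3.5),

$$s\ge\frac{Mr(r-1)}{\sqrt{2\alpha}} .$$

Since $n\le10N^4$, for all large $N$ we have

$$\frac1{\sqrt{2\alpha}}>4\cdot2^{(\log n)^{1-\varepsilon}}.$$

Run the supposed algorithm for its time bound, and accept if the output is feasible and has at most $4Mr(r-1)\,2^{(\log n)^{1-\varepsilon}}$ nonzeros. This accepts with probability at least $1/3$ in the first case and never in the second. Repetition gives a bounded-error distinguisher, contrary to the hypothesis. $\square$

## 4. Linear programming approach

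We now match Theorem 3.1 by minimizing $l_1/l_\infty$. The reduction of this ratio to $n$ linear programs is known; see [12, 4] for subspaces and [10] for probability vectors. We add the observation that uniformity controls the sparsity of the result.

**Algorithm 1.** Define

$$\mathcal F'=\Big\{(x,t)\ge0:\ Ax=tb,\ \sum_ix_i=1\Big\}.$$

For each $j=1,\dots,n$, find a vertex of $\mathcal F'$ that maximizes $x_j$. Among these, choose a vertex $(x,t)$ with the largest objective value, and return $\hat x=x/t$.

**Theorem 4.1.** *If $\mathcal F$ is bounded, Algorithm 1 runs in polynomial time and returns $\hat x\in\mathcal F_L$ with*

$$1+U(\hat x)\big(\|\hat x\|_0-1\big)\le\min_{x\in\mathcal F}R(x)\le s. \tag{4.1}$$

*If $\mathcal F$ is also $u$-uniform, then $\|\hat x\|_0\le s/u$, and the ratio of $\hat x$ is within a factor $u^{-1/2}$ of the optimal value of $P_r$.*

*Proof.* A point of $\mathcal F'$ with $t=0$ would give an unbounded direction of $\mathcal F$. So $t>0$ on $\mathcal F'$, and $(x,t)\mapsto x/t$ is a bijection onto $\mathcal F$. It preserves supports and ratios of norms.

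No other point of $\mathcal F'$ has its support inside that of a vertex, so $\hat x\in\mathcal F_L$. By construction, $\hat x$ minimizes $l_1/l_\infty$ on $\mathcal F$. Optimal vertices of rational linear programs can be found in polynomial time.

For any $x\in\mathcal F$, the inequality $\|x\|_2^2\le\|x\|_1\|x\|_\infty$ gives

$$1+U(\hat x)\big(\|\hat x\|_0-1\big)\le\frac{\|\hat x\|_1}{\|\hat x\|_\infty}\le\frac{\|x\|_1}{\|x\|_\infty}\le R(x)\le\|x\|_0 .$$

This proves (4.1). In the $u$-uniform case, the left side is at least $u\|\hat x\|_0\ge uR(\hat x)$, which gives the last two claims. $\square$

With $u=1/q$, both approximation factors match the lower bounds of Corollary 3.1. With $u=1$, the algorithm solves $P_0$ exactly, so unboundedness is essential in Theorem 3.2.

The condition of [16, Theorem 3.3] for the difference of norms behaves differently, whether or not $\mathcal F$ is bounded.

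**Proposition 4.1.** *Suppose that $x_0$ is the unique solution of $P_0$, and that every $x\in\mathcal F_L\setminus\{x_0\}$ satisfies*

$$\min_{i:\,x_i>0}x_i>\frac{2(\sqrt s-1)}{\|x\|_0-1}\,\|x_0\|_2 .$$

*If $s\ge4$, then $x_0$ is the unique minimizer of the $l_1$ norm on $\mathcal F$. For every $s$, it can be found in polynomial time.*

*Proof.* If $s\ge4$, every other vertex satisfies

$$\|x\|_1>2(\sqrt s-1)\|x_0\|_2\ge\sqrt s\,\|x_0\|_2\ge\|x_0\|_1 .$$

The $l_1$ minimizers form a nonempty bounded face of $\mathcal F$ whose only vertex is $x_0$. The case $s\le3$ is handled by first trying all supports of size at most three, in increasing order of size. $\square$

## 5. Discussion and conclusion

On bounded $1/q$-uniform feasible sets, the ratio has the sharp approximation factor $(q+1)^2/(4q)$, while the best polynomial-time factor is $q$ unless $\mathrm P=\mathrm{NP}$. On unbounded sets, the recovery theorem of [16] has no polynomial-time counterpart unless $\mathrm{NP}=\mathrm{RP}$, even with perfect uniformity and with the minimum of the ratio attained. These are worst-case statements, and they do not conflict with good performance of the ratio on particular dictionaries.

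Two questions remain open for bounded feasible sets. First, when $1/u$ is not an integer, we have only located the polynomial-time threshold between $\lfloor1/u\rfloor$ and $1/u$. In particular, we have no hardness result for $1/2<u<1$.

Second, we do not know whether (1.1) permits exact recovery in polynomial time on bounded sets. By (4.1), the stronger condition $U(x)>(s-1)/(\|x\|_0-1)$ on all competing vertices does. In the other direction, the instances of Theorem 3.1 with $q=2$ satisfy the inequality in (1.1) at every vertex with more than $9s/8$ nonzeros, yet finding a solution with at most $(2-\varepsilon)s$ nonzeros is NP-hard. An efficient algorithm under (1.1) would therefore have to rely on the uniformity of the nearly sparsest vertices.
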